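\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ov}{ov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How Much Feedforward Does\\ Private Online Submodular Maximization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online monotone submodular maximization under a cardinality constraint $k$ without a trusted curator. Each of $T$ customers holds a function on $n$ items and answers one locally private question about it. Existing private algorithms rely on \emph{feedforward}: what they ask about a function depends on what they learned from earlier functions. We determine how often the question must be revised, even when the learner may change its decisions at every step.

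With $\widetilde O(k)$ rounds of questions and one bit per customer, we obtain $\alpha$-regret $\widetilde O(\sqrt{nkT}/\eps)$ for every fixed $\alpha<1-1/e$. This is the minimax rate for locally private learners with any number of rounds. With $r$ rounds, where $k^{\Omega(1)}\le r\le k$, the best approximation ratio on large ground sets and polynomial horizons is $\widetilde\Theta(\sqrt{r/k})$. With one round it is $\Theta(1/k)$, the ratio of the best single item. In particular, $\widetilde\Theta(k)$ rounds are necessary and sufficient for a constant ratio, whereas linear payoffs need one round and i.i.d.\ streams need only $O(\log n)$.

The lower bounds hold for coverage functions. For general submodular functions, the same square-root law holds with no privacy requirement, as long as the learner extracts polynomially many bits from each function.
\end{abstract}

\section{Introduction}

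The simplest way to learn from sensitive data is to privatize each record once, by a fixed procedure, and to treat everything that follows as post-processing. The procedure can run on the customer's own device, and nobody has to be trusted with raw data. For online learning with linear payoffs this design works well: each customer reports a noisy copy of her payoff vector, and the learner runs any no-regret algorithm on the reports. We ask how far the design extends to submodular payoffs.

In online submodular maximization, a learner picks a set $S_t$ of at most $k$ out of $n$ items at each step $t\in[T]$. It earns $f_t(S_t)$, where $f_t$ is a monotone submodular function that it has not yet seen. For a ratio $\alpha\le1$, its \emph{$\alpha$-regret} is
\begin{equation}\label{eq:regret}
\Reg^\alpha_T=\alpha\,\OPT-\sum_{t=1}^Tf_t(S_t),\qquad \OPT=\max_{|S|\le k}\sum_{t=1}^Tf_t(S).
\end{equation}

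\citet{PC20} gave the first differentially private algorithms for this problem, with $\alpha=1-1/e$ and a trusted curator. They identified \emph{feedforward} as the main obstacle to privacy. Their $k$ experts evaluate $f_t$ on sets chosen by other experts, so each access to the data depends on earlier data. They noted that this dependence could be removed by privatizing all the values of $f_t$, and they rejected that option because it adds too much noise. This leaves open whether some better summary of $f_t$ would do, or whether a summary that is redesigned only occasionally would.

We study this question in the local model of privacy \citep{KLNRS11}. Customer $t$ sends a randomized answer to a question about $f_t$. A learner uses $r$ \emph{rounds} if it revises its questions at most $r-1$ times. It chooses when to revise them, it sees each answer immediately, and it may change $S_t$ at every step. Thus $r=1$ is pure post-processing and $r=T$ is unrestricted feedforward.

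\paragraph{Motivating Example.} Consider the product display model of \citet{PC20} in its simplest form. Customer $t$ would click on any product in a private set $A_t$, so $f_t(S)=\mathbf 1[S\cap A_t\ne\emptyset]$. We call these coverage functions \emph{click functions}. The retailer's app contains a randomizer that reports on $A_t$. The retailer can change the displayed products whenever it likes, but changing the randomizer takes a privacy review and a software release. How many releases does it need in order to compete with the best fixed display?

\subsection{Our Results}

Our main result is the trade-off between rounds and approximation ratio. Call a ratio $\alpha$ \emph{achievable} if some learner has expected $\alpha$-regret at most $T/k^2$ on every stream. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(nT)$. Theorem~\ref{thm:inf1} is an informal version of Theorems~\ref{thm:few}, \ref{thm:click} and~\ref{thm:bits}.

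\begin{theorem}[Informal]\label{thm:inf1}
Let $n\ge k^{16}$, let $\eps$ be a constant, and let $n^2\le T\le n^{O(1)}$. For $k^{\Omega(1)}\le r\le k$, the best ratio achievable by an $\eps$-locally private learner with $r$ rounds is
\[
\widetilde\Theta\big(\sqrt{r/k}\big).
\]
For $r=1$ it is $\Theta(1/k)$. Both statements remain true if privacy is replaced by a limit of $n^{O(1)}$ bits per customer.
\end{theorem}

The algorithm runs in polynomial time and receives two bits per customer. The lower bound under privacy holds for click functions, with no limit on computation or message length. The lower bound under a bit limit also applies to a trusted curator who inspects each function on arrival through polynomially many value queries.

The square root arises from two competing strategies. A fixed question lets the learner follow the best single item as it changes over time. This does well if the optimal items are useful one after another. If many of them are useful at once, a few revisions let the learner find many of them together. The algorithm balances these strategies across time scales, and the lower bound shows that no other strategy does substantially better.

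Once $r$ is slightly larger than $k$, further rounds no longer help. Theorem~\ref{thm:inf2} is an informal version of Theorems~\ref{thm:many}, \ref{thm:minimax} and~\ref{thm:click}.

\begin{theorem}[Informal]\label{thm:inf2}
Fix $0<\alpha<1-1/e$, and let $\eps\le1$ and $n/k\ge65/\alpha^2$. The minimax $\alpha$-regret of $\eps$-locally private learners is
\[
\widetilde\Theta\big(\min\{T,\sqrt{nkT}/\eps\}\big),
\]
and it is attained with $\widetilde O(k)$ rounds. If $n\ge k^{16}$, a learner with $r=o(k)$ rounds has $\alpha$-regret $\Omega(T)$ at every horizon from $k$ up to $n^{\Omega(\sqrt{k/r})}$.
\end{theorem}

The need for $k$ rounds comes from the order of the stream. On i.i.d.\ streams, $O(\log n)$ rounds suffice (Appendix~\ref{app:compare}).

Two gaps remain. For $2\le r\le k^{o(1)}$, our bounds on the ratio differ by a factor $(\log nT)^{O(\log k/\log r)}$. At the exact ratio $1-1/e$ we obtain $\sqrt T$ regret, but we do not determine its dependence on $k$.

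\subsection{Related Work}

Online submodular maximization was introduced by \citet{SG08}. With a trusted curator, \citet{PC20} obtained $(1-1/e)$-regret $O(k^2\log n\sqrt{T\log(k/\delta)}/\eps)$. The private experts problem underlying their algorithm has since been settled up to logarithmic factors for oblivious streams \citep{AFKT23,AFK26}. The offline problem is also well understood \citep{GLMRT10,GKKMS24}. All of these algorithms see raw data. Polynomial dependence on $n$ is a known cost of local privacy, already for selecting one item \citep{Ullman18}. \citet{Rafiey24} gives federated algorithms for offline submodular maximization. We are not aware of earlier lower bounds on interaction for locally private submodular maximization.

The role of interaction in local privacy has been studied by \citet{KLNRS11}, \citet{DanF19} and \citet{JMNR19}. The closest work is that of \citet{DagF20}, who prove exponential one-round lower bounds for linear classification and convex optimization. Our one-round argument follows their plan of matching low moments and bounding the remaining Fourier terms, but it needs a different construction. The use of Markov's polynomial inequality for the OR function goes back to \citet{NS94}. Our multi-round bounds use nonstationary streams, so they do not address the question of \citet{DagF20} about several rounds on i.i.d.\ data.

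For a fixed submodular function, a constant ratio takes $\widetilde\Theta(\log n)$ rounds of value queries, where here the tilde hides only a $\log\log n$ factor \citep{BS18,BRS19}. \citet{AK18} study rounds for maximum coverage when the candidate sets are distributed among machines. Work on limited switching, such as \citet{AT18}, restricts changes of action. We leave actions free, and Appendix~\ref{app:compare} shows that this changes the answer.

Our algorithms use several known tools. The randomizer is a variant of that of \citet{DJW13}. Lemma~\ref{lem:linear} is a clipped form of the reduction to linear optimization over the simplex of \citet{NT26}, which is in the spirit of non-oblivious local search \citep{FW14}. Algorithm~\ref{alg:few} doubles weights as in \citet{Clarkson95}, and it picks a random window in a tree of scales as in \citet{Drucker13}. Section~\ref{sec:bits} combines the matroids of \citet{BH11} with the device of hiding one relevant set among many \citep{DNO14,Assadi17}.

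\section{Preliminaries}\label{sec:prelim}

Let $U$ be a ground set of $n\ge2$ items, and let $k\le n$ and $T\ge2$. Write $f(a\mid S)=f(S\cup\{a\})-f(S)$. Let $\mathcal F$ be the family of functions $f:2^U\to[0,1]$ with $f(\emptyset)=0$ that are monotone and submodular, that is, $f(a\mid S)\ge f(a\mid S')\ge0$ whenever $S\subseteq S'$. The stream $f_1,\dots,f_T\in\mathcal F$ is arbitrary but fixed in advance. For a distribution $x$ on $U$, let $X_i$ be the set of items seen in $i$ independent draws from $x$, and let $F_t(x)=\E f_t(X_k)$.

\begin{definition}[Questions and rounds]
A \emph{question} is a randomized map from $\mathcal F$ to a finite set of answers. A learner maintains a schedule that assigns a question to every future step. At step $t$ it may replace the schedule, then it plays $S_t$, and then it receives the answer of $f_t$ to the scheduled question. It receives no other feedback. Its choices may depend on all earlier answers and on its own coins. It uses $r$ \emph{rounds} if on every run it replaces the schedule at most $r-1$ times.
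\end{definition}

\begin{definition}[Local privacy]
A learner is \emph{$(\eps,\delta)$-locally private} if each of its questions $Q$ satisfies $\Pr[Q(f)\in E]\le e^\eps\Pr[Q(f')\in E]+\delta$ for all $f,f'\in\mathcal F$ and all sets $E$. We omit $\delta$ when it is zero.
\end{definition}

We use the standard guarantee for Hedge, which follows from $e^z\le1+z+z^2$ for $|z|\le1$.

\begin{proposition}[Hedge, \citealp{FS97}]\label{prop:hedge}
Let $v_1,v_2,\ldots\in\R^n$ satisfy $\lambda\|v_j\|_\infty\le1$, and let $p_j(a)\propto\exp(\lambda\sum_{i<j}v_i(a))$. Then, for every $a$,
\[
\sum_jv_j(a)-\sum_j\ip{p_j}{v_j}\le\frac{\ln n}\lambda+\lambda\sum_j\ip{p_j}{v_j^2},
\]
where the square is taken coordinatewise.
\end{proposition}

\paragraph{A one-bit randomizer.} Fix $s\ge1$ and $\eps\le1$. Customer $t$ computes a possibly random vector $v\in[0,1]^n$ with $\|v\|_2^2\le s$. Her question contains an independent vector $u_t\sim N(0,I_n)$, which the learner draws in advance and does not otherwise use before step $t$. She answers with a sign $Y_t\in\{\pm1\}$ of mean
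\[
\frac{\eps\|v\|_2}{3\sqrt s}\sgn\ip{u_t}v .
\]
This is $\eps$-locally private because $(1+\eps/3)/(1-\eps/3)\le e^\eps$. The learner forms $\widehat g_t=\sigma Y_tu_t$, where $\sigma=3\sqrt{\pi s/2}/\eps$. Since $\E[u_t\sgn\ip{u_t}v]=\sqrt{2/\pi}\,v/\|v\|_2$ for $v\neq0$, the vectors $\widehat g_t$ and $v$ have the same mean given the past. Call this mean $g_t$. For a time interval $J$, write $G_J=\sum_{t\in J}g_t$ and $\widehat G_J=\sum_{t\in J}\widehat g_t$.

For a large absolute constant $C$, set
\[
\beta=C\sigma\sqrt{\ln(nT)},\qquad \nu=2\beta\sqrt{T\ln n}=O\big(\sqrt{sT}\log(nT)/\eps\big).
\]
The \emph{tracker} is Hedge run on the vectors $\widehat g_t$ with rate $\sqrt{\ln n/T}/\beta$. We write $y_t$ for its distribution at step $t$. A \emph{$\tau$-interval} $J$ runs from its starting time until $\max_a\widehat G_J(a)\ge\tau$ first holds, or until the stream ends. In the first case it is \emph{complete}. The next lemma, proved in Appendix~\ref{app:accuracy}, contains all that we need about the noise.

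\begin{lemma}\label{lem:accuracy}
Fix a list of at most $(nT)^2$ sequences $(z_t)$ of probability vectors, where each $z_t$ is determined before step $t$. Suppose that the list includes the $n$ constant unit vectors and the trackers under consideration. With probability at least $1-1/(2T)$, the following hold.
\begin{enumerate}
\item For every sequence in the list and every interval $J$, $\ |\sum_{t\in J}\ip{z_t}{\widehat g_t-g_t}|\le\beta\sqrt{|J|}\le\nu$.
\item If $\tau\ge4\nu$ and $J$ is a $\tau$-interval, then $\|G_J\|_\infty\le2\tau$ and $\|\widehat G_J\|_\infty\le2\tau$.
\item If in addition $J$ is complete and the tracker restarts when $J$ begins, then $\sum_{t\in J}\ip{y_t}{g_t}\ge\tau/2$.
\end{enumerate}
\end{lemma}

We call such a run \emph{accurate}. Inaccurate runs contribute at most $1$ to the expected regret.

\paragraph{Biased Fourier expansion.} A \emph{$p$-random} set $A_0$ contains each item independently with probability $p$. The functions $\chi_R(A)=\prod_{a\in R}(\mathbf 1[a\in A]-p)/\sqrt{p(1-p)}$ form an orthonormal basis for this distribution. If $\phi=\sum_R\widehat\phi(R)\chi_R$, then $\sum_R\widehat\phi(R)^2=\E\phi(A_0)^2$. Moreover, for every fixed set $A_1$,
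\begin{equation}\label{eq:fourier}
\E\phi(A_0\cup A_1)=\sum_{R\subseteq A_1}\widehat\phi(R)\Big(\frac{1-p}p\Big)^{|R|/2}.
\end{equation}

\section{Many-Round Setting}\label{sec:many}

In this section we attain the minimax regret with $\widetilde O(k)$ rounds. Algorithm~\ref{alg:many} keeps one distribution $x$ over items and usually plays $k$ draws from it. It revises $x$ only when some item has accumulated marginal gain $\tau$, and it doubles $\tau$ after every $K$ revisions. A larger $\tau$ increases the regret. However, every revision certifies that some single item was worth about $\tau$, and the tracker collects that value. These earnings pay for the increase.

Let $\omega_i=(1-1/k)^{k-1-i}$ for $0\le i<k$, and let
\[
\alpha_k=\frac1k\sum_{i=0}^{k-1}\omega_i=1-(1-1/k)^k\ge1-\frac1e+\frac1{8k}.
\]
The question associated with $x$ is the following. The customer draws $i$ uniformly from $\{0,\dots,k-1\}$, draws $X_i$ from $x$, and computes $v(a)=\omega_if_t(a\mid X_i)$ for all $a$. If $\|v\|_1>s$, she replaces $v$ by zero. She then applies the one-bit randomizer.

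\begin{algorithm}[ht]
\textbf{Initialize:} $s=n/(\eta^2k)$, $\ K=\lceil12k\ln n/\eta^2\rceil$, $\ \tau=4\nu$.\\
\For{each stage, until the stream ends}{
Set $w(a)=1$ for all $a\in U$.\\
\For{$K$ rounds}{
Set $p=w/\|w\|_1$ and $x(a)=(1-\eta)p(a)+\eta/n$.\\
Schedule the question associated with $x$, and restart the tracker.\\
The round lasts for one $\tau$-interval $J$ (for the rest of the stream if $\tau\ge2T$).\\
At each $t\in J$, with probability $1-\eta$ play a fresh set $X_k$ drawn from $x$. Otherwise play one item drawn from $y_t$.\\
At the end of $J$, multiply each $w(a)$ by $\exp(\eta\widehat G_J(a)/(2\tau))$.
}
Double $\tau$.
}
\caption{\textsc{ManyRounds}$(k,\eps,\eta)$}\label{alg:many}
\end{algorithm}

\begin{theorem}\label{thm:many}
Let $\eps\le1$ and $0<\eta\le1/2$. Algorithm~\ref{alg:many} is $\eps$-locally private and uses $O(\eta^{-2}k\log n\log T)$ rounds. For $\alpha=\alpha_k-8\eta$,
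\[
\E[\Reg_T^\alpha]=O\Big(\frac{\sqrt{nkT}\,\log^2(nT)}{\eta^2\eps}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $0<\alpha\le1$, $\eps\le1$ and $n/k\ge65/\alpha^2$. For every $\eps$-locally private learner, with any number of rounds, some stream of click functions gives
\[
\E[\Reg_T^\alpha]=\Omega\big(\alpha\min\{T,\alpha^{3/2}\sqrt{nkT}/\eps\}\big).
\]
\end{theorem}

Taking $\eta=1/(64k)$ in Theorem~\ref{thm:many} gives the exact ratio $1-1/e$, with regret $\widetilde O(k^{5/2}\sqrt{nT}/\eps)$ and $\widetilde O(k^3)$ rounds. Theorem~\ref{thm:minimax} is proved in Appendix~\ref{app:minimax}.

\paragraph{Proof of Theorem~\ref{thm:many}}
Each customer answers once through the randomizer, which gives privacy. There are $O(\log T)$ stages, each of at most $K$ rounds. For the regret we use the following lemma, proved in Appendix~\ref{app:linear}. It shows that discarding vectors of large norm costs only a multiplicative error. This is what allows $s$ to be of order $n/k$.

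\begin{lemma}\label{lem:linear}
Let $x$ be the distribution in use at step $t$. Then $k\ip x{g_t}\le F_t(x)$, and for every set $O$,
\[
\alpha_kf_t(O)\le(1+\eta)F_t(x)+\sum_{o\in O}g_t(o)-k\ip x{g_t}.
\]
\end{lemma}

Let $O$ be an optimal set with $|O|=k$. Let $p_t,x_t$ be the values of $p,x$ at step $t$. Include $(p_t)$ in the list of Lemma~\ref{lem:accuracy}, and consider an accurate run. If $\tau\ge2T$, then $\widehat G_J(a)\le T+\nu<\tau$ always holds. Hence every round is a $\tau$-interval.

Fix a stage with threshold $\tau$. For each of its rounds $J$,
\[
\widehat G_J(a)^2\le2G_J(a)^2+2\beta^2|J|\le4\tau G_J(a)+2\beta^2|J|.
\]
Apply Proposition~\ref{prop:hedge} to the vectors $\widehat G_J$ with $\lambda=\eta/(2\tau)$. Then apply part~1 of Lemma~\ref{lem:accuracy} to the whole stage. With sums over the steps of the stage, every $o\in O$ satisfies
\begin{align*}
\sum_tg_t(o)&\le(1+2\eta)\sum_t\ip{p_t}{g_t}+\frac{2\tau\ln n}\eta+\frac{\eta\beta^2T}\tau+2\nu\\
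&\le(1+6\eta)\sum_t\ip{x_t}{g_t}+\frac{3\tau\ln n}\eta.
\end{align*}
The second line uses $(1-\eta)p_t\le x_t$, $\beta^2T\le\nu^2$ and $\tau\ge4\nu$.

Let $\tau_j=2^j\cdot4\nu$ be the thresholds of the stages that occur, and let $F=\sum_{t\le T}F_t(x_t)$. Summing over $o\in O$ and over the stages, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:stages}
\alpha_k\OPT\le(1+7\eta)F+\frac{3k\ln n}\eta\sum_{j\ge0}\tau_j .
\end{equation}
Let $W=\sum_{t\le T}\ip{y_t}{g_t}$. If stage $j\ge1$ occurs, then stage $j-1$ had $K$ complete rounds, and these contribute at least $K\tau_j/4$ to $W$. By the choice of $K$, the terms with $j\ge1$ in \eqref{eq:stages} therefore total at most $\eta W$. With $P=(1-\eta)F+\eta W$ we obtain
\[
\alpha_k\OPT\le\frac{1+7\eta}{1-\eta}P+\frac{12k\nu\ln n}\eta .
\]
Since $g_t(a)\le f_t(\{a\})$, the learner's expected payoff is at least $\E P$. The theorem follows from $(1-\eta)/(1+7\eta)\ge1-8\eta$ and $\nu=O(\sqrt{nT/k}\,\log(nT)/(\eta\eps))$. \qed

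\section{Few-Round Setting}\label{sec:few}

We now prove the square-root law. Let $2\le r\le k$. The learner cannot afford to adapt throughout the stream, so it spends all its rounds on one window of time, chosen at random from windows of many lengths.

Each customer sends two bits, using independent copies of the randomizer with $s=n$ and privacy parameter $\eps/2$. Let $\nu$ be the corresponding noise level. The first bit encodes the singleton values $(f_t(\{a\}))_{a\in U}$. Its question never changes. Given $\tau$, the first bits cut the stream into consecutive $\tau$-intervals, which we call \emph{epochs}. The second bit encodes $(f_t(a\mid X_k))_{a\in U}$, where the customer draws $X_k$ from the learner's current distribution $x$. In this section $g_t$, $G_J$ and $\widehat G_J$ refer to the second bit.

Set
\[
B=\lceil\sqrt{rk}\rceil,\qquad h=\lceil\log_rB\rceil,\qquad \mathcal T=\{2^i\cdot4\nu:0\le i\le\lceil\log_2T\rceil\}.
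\]
For $0\le i\le h$, split the epoch numbers $1,\dots,B$ into consecutive \emph{windows} of $r^i$ epochs, the last of which may be shorter. The windows form a tree of height $h$ whose leaves are epochs and whose nodes have at most $r$ children. There are at most $2hB/r$ internal windows. We identify a window with the steps in its epochs. Epochs that never occur contain no steps.

\begin{algorithm}[ht]
\textbf{Initialize:} Draw $\tau\in\mathcal T$ uniformly, and form epochs with threshold $\tau$.\\
Set $w(a)=1$ for all $a\in U$. Throughout, $x=w/\|w\|_1$.\\
\eIf{a fair coin shows heads}{
Run the tracker on the first bits, restarting it in each epoch.\\
At each step $t$, play one item drawn from $y_t$.
}{
Draw $\theta\in\mathcal T$ and an internal window $I$ uniformly. Play $\emptyset$ outside $I$.\\
\For{each child $J$ of $I$, in order}{
At each $t\in J$, play a fresh set $X_k$ drawn from $x$.\\
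If another child follows, double $w(a)$ for every $a$ with $\widehat G_J(a)\ge\theta$.
}}
\caption{\textsc{FewRounds}$(k,\eps,r)$}\label{alg:few}
\end{algorithm}

\begin{theorem}\label{thm:few}
Let $\eps\le1$ and $2\le r\le k$. Algorithm~\ref{alg:few} is $\eps$-locally private and uses $r$ rounds. It satisfies $\E[\Reg_T^\alpha]=O(kr\sqrt{nT}\log(nT)/\eps)$ for
\[
\alpha=\sqrt{r/k}\cdot(\log nT)^{-O(\log k/\log r)} .
\]
\end{theorem}

\begin{theorem}\label{thm:click}
Let $k\ge2$, $n\ge k^{16}$, $T\ge k$ and $\delta\le1/(kT)$. Let $d$ be a positive integer with $Te^\eps\le n^{d/4}$. For every $(\eps,\delta)$-locally private learner with $r$ rounds and every $\alpha\in(0,1]$, some stream of click functions gives
\[
\E[\Reg_T^\alpha]\ge\Big(\frac\alpha2-16d\sqrt{r/k}\Big)T .
\]
If $r=1$, the term $16d\sqrt{r/k}$ can be replaced by $8d^2/k$, and this bound holds already for i.i.d.\ streams.
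\end{theorem}

For polynomial horizons $d$ is a constant, so the two theorems match up to logarithmic factors when $r\ge k^{\Omega(1)}$. For $r=1$, the tracker alone, run on the first bits, has $(1/k)$-regret $O(\nu)$. This is because some single item has total value at least $\OPT/k$.

\paragraph{Proof of Theorem~\ref{thm:few}}
Privacy follows by composing the two bits. The questions change only when $x$ changes, which happens at most $r-1$ times.

The first bits and their Gaussian vectors are independent of all other randomness. Condition on them, and assume that they are accurate for the trackers of all thresholds in $\mathcal T$. Let $P$ be the learner's conditional expected payoff, and let $\Gamma=|\mathcal T|$.

\emph{The tracker.} Let $\tau^*$ be the smallest threshold in $\mathcal T$ that gives fewer than $B$ complete epochs. It exists because the largest threshold exceeds $T+\nu$. If $\tau^*>4\nu$, then $\tau^*/2$ gives at least $B$ complete epochs, and the tracker earns at least $\tau^*/4$ in each. In all cases,
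\begin{equation}\label{eq:track}
P\ge\frac{B(\tau^*-4\nu)}{8\Gamma}.
\end{equation}
From now on, epochs and windows are those of $\tau^*$. In particular, the root window is the whole stream.

\emph{The windows.} Let $O=\{o_1,\dots,o_k\}$ be optimal. For a window $J$, define the \emph{share} of $o_i$ as $c_J(o_i)=\sum_{t\in J}f_t(o_i\mid\{o_1,\dots,o_{i-1}\})$. Shares are additive over time, and at the root they sum to $\OPT$. By submodularity,
\begin{equation}\label{eq:shares}
\sum_{o\in O'}c_J(o)\le\sum_{t\in J}f_t(O')\qquad\text{for all }O'\subseteq O.
\end{equation}
In particular, $c_J(o)\le2\tau^*$ when $J$ is an epoch, by part~2 of Lemma~\ref{lem:accuracy}.

Call a pair $(o,J)$ \emph{small} if $c_J(o)<8\nu$. Otherwise its \emph{class} is the $\theta\in\mathcal T$ with $2\theta\le c_J(o)<4\theta$. Suppose that $J$ is a child of $I$. Call $(o,J)$ \emph{recurring} if it is not small and at least $2\log_2n$ children $J'$ of $I$ give $(o,J')$ the same class as $(o,J)$. Let $V(I,\theta)$ be the total share of the recurring pairs of class $\theta$ among the children of $I$. The next lemma, proved in Appendix~\ref{app:window}, says that doubling collects a constant fraction of this share.

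\begin{lemma}\label{lem:window}
If the coin shows tails and Algorithm~\ref{alg:few} draws $(\tau^*,\theta,I)$, then its expected payoff is at least $V(I,\theta)/80$.
\end{lemma}

Averaging over the random choices gives
\begin{equation}\label{eq:windows}
P\ge\frac r{320h\Gamma^2B}\sum_{I,\theta}V(I,\theta).
\end{equation}

\emph{Accounting for the optimum.} Fix $o\in O$ and explore the tree downward from the root. Stop at a child $J$ whenever $(o,J)$ is small or recurring. The small windows at which we stop are disjoint, so there are at most $B$ of them. Their shares total at most $8\nu B$. At each explored node, we continue into fewer than $2\log_2n$ children of each class. This makes fewer than $\Delta=2\Gamma\log_2n$ children in all. Hence at most $\Delta^h$ leaves are reached without stopping, and each has share at most $2\tau^*$. All the remaining share of $o$ belongs to recurring pairs. Summing over $o$,
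\[
\OPT\le8\nu kB+2\tau^*k\Delta^h+\sum_{I,\theta}V(I,\theta).
\]
Substituting \eqref{eq:track} and \eqref{eq:windows},
\[
\OPT\le8\nu k(B+\Delta^h)+\Big(16\Gamma\Delta^h\frac kB+320h\Gamma^2\frac Br\Big)P .
\]
We have $k/B\le\sqrt{k/r}$, $B/r\le2\sqrt{k/r}$, $\Gamma\le\Delta$ and $h\le\Delta^{h-1}$. So the coefficient of $P$ is at most $656\Delta^{h+1}\sqrt{k/r}$. Let $\alpha$ be the reciprocal of this bound. Then $\alpha\OPT-P=O(kr\nu)$. The theorem follows from $\Delta=O(\log^2(nT))$ and $h\le2\log k/\log r$. \qed

\paragraph{Proof of Theorem~\ref{thm:click}}
We first build a distribution on which a few items suffice, yet fixed questions do not even lead to a good set of $k$ items. We then concatenate many independent copies.

\begin{definition}[Trap]
An \emph{$(m,\gamma)$-trap} for a class of questions is a random pair $(\D,O)$, where $\D$ is a distribution on $\mathcal F$ and $|O|\le m$, with two properties. Below, $f$ is a fresh sample from $\D$, and expectations include the choice of $(\D,O)$.
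\begin{enumerate}
\item $\E f(O)\ge1/2$.
\item Put any fixed sequence of at most $T$ questions from the class to independent samples from $\D$. Every set $S$ of at most $k$ items computed from the answers has $\E f(S)\le\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:phases}
Suppose that there is an $(m,\gamma)$-trap, with $m\le k\le T$. Then every $r$-round learner using questions from the class has, on some stream,
\[
\E[\Reg_T^\alpha]\ge\Big(\frac\alpha2-\gamma-\frac{4(r-1)m}k\Big)T .
\]
\end{lemma}

\begin{proof}
Split the horizon into $\lfloor k/m\rfloor$ phases of nearly equal length, each at most $4mT/k$. For each phase draw an independent copy of the trap, and sample that phase's functions i.i.d.\ from its $\D$. The union of the sets $O$ has at most $k$ items, so $\E\OPT\ge T/2$.

Fix a phase. Condition on the learner's coins and on the history before the phase. This fixes the schedule in force when the phase starts. For $t$ in the phase, let $S_t'=S_t$ if the schedule was not replaced at an earlier step of the phase, and let $S_t'=\emptyset$ otherwise. We can compute $S'_t$ from earlier answers to the fixed schedule, by simulating the learner until its first replacement. Hence $\E f_t(S_t')\le\gamma$. The sets $S_t$ and $S_t'$ differ in at most $r-1$ phases. So the expected payoff is at most $\gamma T+4(r-1)mT/k$, and some realization of the stream attains the stated regret.
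\end{proof}

\begin{lemma}\label{lem:trap}
Under the hypotheses of Theorem~\ref{thm:click}, for every integer $m$ with $4d^2\le m\le k$ there is an $(m,8d^2/m)$-trap of click functions for $(\eps,\delta)$-locally private questions.
\end{lemma}

The optimum will be one of many groups of $m$ items. Most customers like a single item of that group. A small minority like many items in many groups, and we tune their behavior to cancel all low-order statistics of the majority. Random background clicks prevent a fixed question from singling out the minority.

\begin{proof}
Markov's inequality for polynomials states that $|\pi'(0)|\le2d^2\max_{[0,1]}|\pi|$ for every real polynomial $\pi$ of degree at most $d$. By finite-dimensional duality, the functional $\pi\mapsto\pi'(0)/(2d^2)$ is a finite convex combination of signed point evaluations. So there are points $\xi_i\in[0,1]$ and nonzero weights $\lambda_i$ with
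\begin{equation}\label{eq:markov}
\Lambda:=\sum_i|\lambda_i|\le2d^2,\qquad \sum_i\lambda_i\xi_i^{\ell}=\mathbf 1[\ell=1]\quad(1\le\ell\le d).
\end{equation}
Let $q=2\Lambda/(m+2\Lambda)$, so that $q\le1/2$ and $q\le4d^2/m$.

\emph{Construction.} Choose disjoint groups $H_1,\dots,H_{k^2}\subseteq U$ of size $m$ uniformly at random, and let $H$ be their union. Choose $j\in[k^2]$ uniformly, and let $O=H_j$. A customer from $\D$ has click set $A_0\cup A_1$. Here $A_0\subseteq U$ is $k^{-2}$-random, and $A_1\subseteq H$ is drawn independently as follows.
\begin{itemize}
\item With probability $1-q$, the set $A_1$ is one uniform item of $H_j$.
\item With probability $q$, draw $i$ with probability $|\lambda_i|/\Lambda$. Activate $H_j$ exactly when $\lambda_i<0$. Activate each other group independently with probability $1/2$. Put each item of an active group into $A_1$ independently with probability $\xi_i$.
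\end{itemize}
Then $\E f(O)\ge1-q\ge1/2$.

Define a reference distribution $\D_0$ by making two changes. In the first case, $A_1$ is empty. In the second case, $H_j$ is also activated independently with probability $1/2$. Given the groups, $\D_0$ does not depend on $j$.

\emph{Low moments agree.} We claim that $\Pr[R\subseteq A_1]$ is the same under $\D$ and $\D_0$ for all $R\subseteq H$ with $|R|\le d$. This is immediate if $R$ misses $H_j$. Suppose that $R$ meets $H_j$ and $u$ other groups. Since $|\lambda_i|(\mathbf 1[\lambda_i<0]-1/2)=-\lambda_i/2$, the difference of the two probabilities is
\[
\frac{1-q}m\mathbf 1[|R|=1]-\frac q{2\Lambda}\,2^{-u}\sum_i\lambda_i\xi_i^{|R|}.
\]
This vanishes by \eqref{eq:markov}, because $(1-q)/m=q/(2\Lambda)$ and because $|R|=1$ forces $u=0$.

\emph{High moments are invisible.} Fix $\phi:2^U\to[0,1]$ before the groups are chosen. By \eqref{eq:fourier} with $p=k^{-2}$,
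\[
|\E_{\D}\phi-\E_{\D_0}\phi|\le\sum_{R\subseteq H,\ |R|>d}k^{|R|}\,|\widehat\phi(R)| .
\]
We have $\Pr[R\subseteq H]\le(k^3/n)^{|R|}$. By Cauchy--Schwarz, $\sum_{|R|=\ell}|\widehat\phi(R)|\le n^{\ell/2}$. Averaging over the groups and $j$, and using $n\ge k^{16}$, we get
\begin{equation}\label{eq:tail}
\E\big|\E_{\D}\phi-\E_{\D_0}\phi\big|\le\sum_{\ell>d}\Big(\frac{k^4}{\sqrt n}\Big)^{\ell}\le2n^{-(d+1)/4}.
\end{equation}

\emph{Private answers.} Let $Q(z\mid A)$ be the probability that a private question gives answer $z$ on click set $A$. Let $\mu(z)=Q(z\mid\emptyset)$. Write
\[
\min\{Q(z\mid A),e^\eps\mu(z)\}=e^\eps\mu(z)\phi_z(A),\qquad\phi_z(A)\in[0,1].
\]
By privacy, this truncation removes total mass at most $\delta$ for each $A$. So the total variation distance between the answers under $\D$ and $\D_0$ is at most
\[
\delta+\frac{e^\eps}2\sum_z\mu(z)\,|\E_\D\phi_z-\E_{\D_0}\phi_z| .
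\]
By \eqref{eq:tail}, its expectation is at most $\delta+e^\eps n^{-(d+1)/4}$. Now generate all the answers from $\D_0$ instead of $\D$, while still drawing the fresh function $f$ from $\D$. This changes $\E f(S)$ by at most $T\delta+Te^\eps n^{-(d+1)/4}\le2/k$.

After the change, $S$ is independent of $j$ given the groups, so $\E|S\cap H_j|\le1/k$. A click requires that $S$ meets $A_0$, or that the second case occurs, or that $S$ contains the single item of the first case. Hence, in the original experiment,
\[
\E f(S)\le\frac2k+\frac1k+q+\frac1{km}\le\frac{8d^2}m.\qedhere
\]
\end{proof}

To finish the proof of Theorem~\ref{thm:click}, we may assume that $d\sqrt{r/k}\le1/4$, since otherwise the claim is trivial. Then $m=\lceil d\sqrt{k/r}\rceil$ lies in $[4d^2,k]$, and
\[
\frac{8d^2}m+\frac{4rm}k\le16d\sqrt{r/k}.
\]
Lemmas~\ref{lem:phases} and~\ref{lem:trap} give the first claim. For $r=1$, we may assume that $k\ge4d^2$, and we take $m=k$. There is then a single phase, so the stream is i.i.d.\ once the trap is fixed. \qed

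\section{Extension to Bounded Messages}\label{sec:bits}

A click function can be described in $n$ bits, so the obstacle in Theorem~\ref{thm:click} is privacy. A general submodular function has no short description, and for these functions the square-root law holds without privacy. Algorithm~\ref{alg:few} supplies the upper bound, since it uses two bits per customer. The lower bound is the following theorem, proved in Appendix~\ref{app:bits}.

\begin{theorem}\label{thm:bits}
Let $n\ge k^{16}$, $T\ge k$ and $b\ge1$. Let $d$ be a positive integer with $Tb\le n^{d/4}$. For every $r$-round learner whose questions have at most $2^b$ answers, and every $\alpha\in(0,1]$, some stream in $\mathcal F$ gives
\[
\E[\Reg_T^\alpha]\ge\Big(\frac\alpha2-27\sqrt{dr/k}\Big)T .
\]
If $r=1$, the term $27\sqrt{dr/k}$ can be replaced by $19d/k$.
\end{theorem}

Thus a constant ratio with $r=o(k)$ rounds requires $Tb\ge n^{\Omega(k/r)}$. For $r=1$, this is polynomially related to the cost of listing the values of all feasible sets. In this sense, the exhaustive approach that \citet{PC20} set aside cannot be substantially improved without feedforward. The functions in the proof take at most $k+1$ values. So the theorem also covers a learner that makes $b/\log_2(k+1)$ adaptive value queries to each arriving function and revises its query strategy $r-1$ times.

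\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

Given the past, $\ip{z_t}{u_t}$ is a centered Gaussian of variance at most $1$, and $|\ip{z_t}{\widehat g_t}|=\sigma|\ip{z_t}{u_t}|$. Hence the variables $\ip{z_t}{\widehat g_t-g_t}$ are martingale differences that are conditionally subgaussian with parameter $O(\sigma)$. Apply the subgaussian Azuma inequality, and take a union bound over the list and the at most $T^2$ intervals. For large $C$, with probability at least $1-1/(2T)$, part~1 holds and also $\|\widehat g_t\|_\infty\le\beta$ for all $t$.

Let $J$ be a $\tau$-interval. Before its last step, all its estimated sums are below $\tau$. So $-\nu\le\widehat G_J(a)\le\tau+\beta$ and $G_J(a)\le\tau+\beta+\nu$. Since $\beta\le\nu\le\tau/4$, part~2 follows.

The tracker's regret on the vectors $\widehat g_t$, $t\in J$, is at most $\nu$. If $T\ge\ln n$, this is Proposition~\ref{prop:hedge}. Otherwise the regret is at most $2\beta T\le\nu$. So for complete $J$, part~1 gives $\sum_{t\in J}\ip{y_t}{g_t}\ge\tau-2\nu\ge\tau/2$. \qed

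\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $\Phi_i=\E f_t(X_i)$, so that $\Phi_0=0$ and $\Phi_k=F_t(x)$. Let $v$ be the customer's vector before it is possibly discarded. Then
\begin{equation}\label{eq:inner}
k\ip x{g_t}\le k\E\ip xv=\sum_{i=0}^{k-1}\omega_i(\Phi_{i+1}-\Phi_i)\le\Phi_k,
\end{equation}
which is the first claim. Since $x(a)\ge\eta/n$ for all $a$, it also gives $\E\|v\|_1\le n\Phi_k/(\eta k)$. So $v$ is discarded with probability at most $\eta\Phi_k$.

By submodularity and monotonicity, $\sum_{o\in O}v(o)\ge\omega_i(f_t(O)-f_t(X_i))$. The right side is at most $1$, so
\[
\sum_{o\in O}g_t(o)\ge\frac1k\sum_{i=0}^{k-1}\omega_i(f_t(O)-\Phi_i)-\eta\Phi_k .
\]
Subtracting the sum in \eqref{eq:inner},
\[
\sum_{o\in O}g_t(o)-k\ip x{g_t}\ge\alpha_kf_t(O)-\sum_{i=0}^{k-1}\omega_i\big(\Phi_{i+1}-(1-1/k)\Phi_i\big)-\eta\Phi_k .
\]
The last sum telescopes to $\Phi_k$. \qed

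\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

For a child $J$ of $I$, let $x_J$ be the distribution used in $J$. Let $F_J=\sum_{t\in J}F_t(x_J)$ and $F=\sum_JF_J$. The expected payoff is $\E F$. The second bits are accurate with probability at least $1/2$. So it suffices to show that $F\ge V(I,\theta)/40$ on accurate runs. For the analysis, apply the doubling rule after the last child as well.

By submodularity, the increments of $i\mapsto\E f_t(X_i)$ are nonincreasing. Hence $\ip{x_J}{G_J}\le F_J/k$. An item doubled after $J$ has $G_J(a)\ge\theta-\nu\ge\theta/2$. So the total weight grows by a factor of at most $1+2F_J/(k\theta)$ after $J$. The final total weight is at most $n\exp(2F/(k\theta))$, and therefore each item is doubled at most
\begin{equation}\label{eq:doublings}
\log_2n+\frac{3F}{k\theta}
\end{equation}
times.

Let $O_J$ be the set of $o\in O$ such that $(o,J)$ has class $\theta$ but $o$ is not doubled after $J$. These items have $G_J(o)\le3\theta/2$. By \eqref{eq:shares} and submodularity,
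\[
2\theta|O_J|\le\sum_{t\in J}f_t(O_J)\le F_J+\sum_{o\in O_J}G_J(o)\le F_J+\tfrac32\theta|O_J| .
\]
Thus $\sum_J|O_J|\le2F/\theta$.

Let $N$ be the number of recurring pairs of class $\theta$ among the children of $I$. They involve at most $\min\{k,N/(2\log_2n)\}$ items. For each such pair $(o,J)$, either $o$ is doubled after $J$ or $o\in O_J$. By \eqref{eq:doublings},
\[
N\le\frac N2+\frac{3F}\theta+\frac{2F}\theta .
\]
Hence $V(I,\theta)\le4\theta N\le40F$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Take disjoint blocks $U_1,\dots,U_k$ of size $N=\lfloor n/k\rfloor\ge64/\alpha^2$. Draw $o_j\in U_j$ uniformly and independently, and let $O=\{o_1,\dots,o_k\}$. For a small absolute constant $c$, set
\[
p=\alpha/8,\qquad q=\min\{1,c\,\alpha^{3/2}k\sqrt{N/T}/\eps\}.
\]
Customers are independent given $O$. With probability $1-q$, the click set is empty. Otherwise it is $A_0\cup\{o_j\}$, where $j$ is uniform and $A_0\subseteq U_j$ is $p$-random. Then $\E\OPT\ge qT$, and the expected payoff at step $t$ is at most $q(p+\E|S_t\cap O|/k)$.

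Let $\mathbb P$ be the joint law of $O$ and the run. Let $\mathbb P_j$ be the same law when $o_j$ is never added to $A_0$. Under $\mathbb P_j$, the item $o_j$ is independent of the run and of the rest of $O$.

For a question $Q$, let $\mu=Q(\cdot\mid\emptyset)$ and $\phi_z(A)=Q(z\mid A)/\mu(z)-1$. Privacy gives $|\phi_z|\le2\eps$ and $Q(z\mid A)\ge\mu(z)/e$. Apply \eqref{eq:fourier} on the ground set $U_j$. The probabilities of answer $z$ in the two experiments differ in absolute value by at most $\mu(z)\,q\,|\widehat\phi_z(\{o_j\})|/(k\sqrt p)$. Now use the chain rule, bound each relative entropy by the $\chi^2$-divergence, and average over $o_j$ using $\sum_a\widehat\phi_z(\{a\})^2\le4\eps^2$. This gives
\[
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P)\le\frac{4eTq^2\eps^2}{pk^2N}\le32e\,c^2\alpha^2 .
\]
For small $c$, Pinsker's inequality bounds the total variation distance by $\alpha/8$.

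Consider the event that $o_j\in S_t$ and $|S_t\cap U_j|\le8/\alpha$. Under $\mathbb P_j$ it has probability at most $8/(\alpha N)\le\alpha/8$. So under $\mathbb P$ it has probability at most $\alpha/4$. At most $\alpha k/8$ blocks contain more than $8/\alpha$ items of $S_t$. Hence $\E|S_t\cap O|\le3\alpha k/8$, and the expected total payoff is at most $\alpha qT/2$. The expected $\alpha$-regret is at least $\alpha qT/2$, and some realization of the stream attains this. \qed

\section{Comparison with Related Models}\label{app:compare}

\subsection{Independent and Identically Distributed Streams}

\begin{proposition}
Fix $\eta>0$, let $\eps\le 1$, and let $T$ exceed a suitable polynomial in $n/\eps$. On i.i.d.\ streams, an $\eps$-locally private learner with $O(\log n)$ rounds has expected $(1-1/e-\eta)$-regret $O(T/n)$.
\end{proposition}

\begin{proof}
We use the following result of \citet{BRS19}. For fixed $\eta$, a randomized algorithm maximizes a monotone submodular function under a cardinality constraint, with expected ratio $1-1/e-\eta$, using $n^{O(1)}$ value queries in $O(\log n)$ parallel rounds.

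Let $\bar f=\E f_t$ and $\xi=n^{-3}$. When a nonempty set $S$ is first queried, compute an estimate $\widetilde f(S)$ of $\bar f(S)$ by randomized response from $O(n/(\xi\eps)^2)$ fresh customers. Set $\widetilde f(\emptyset)=0$. We may view all $2^n$ estimates as drawn in advance. With probability at least $1-1/n$, all are within $\xi$ of $\bar f$. In that case the first differences of $\widetilde f$ are at least $-2\xi$, and its second differences are at most $4\xi$. So $\widetilde f(S)+2\xi|S|(2n-|S|)$ is monotone and submodular, and it is within $3/n$ of $\bar f$.

Run the algorithm on this function, stopping it at its query and round limits, and play its output for the rest of the stream. Only $(n/\eps)^{O(1)}$ steps are spent on estimation. Finally, Hoeffding's inequality gives $\E\OPT\le T\max_{|S|\le k}\bar f(S)+O(\sqrt{Tk\log n})$.
\end{proof}

\subsection{Learners That Also Schedule Their Actions}

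Suppose that the sets $S_t$ must be part of the schedule, as in batched learning. Use $k$ phases, and in each phase let every customer like the same uniformly random item. Until the schedule is replaced, the learner earns at most $k/n$ per step in expectation. The argument of Lemma~\ref{lem:phases} then bounds the ratio by $O(r/k+k/n)$. Free actions therefore raise the best ratio from $O(r/k)$ to $\widetilde\Theta(\sqrt{r/k})$.

\section{Extension to Bounded Messages}\label{app:bits}

We prove Theorem~\ref{thm:bits} by constructing a second trap.

\begin{lemma}\label{lem:bittrap}
Under the hypotheses of Theorem~\ref{thm:bits}, with $k\ge16$, for every $m\le k$ there is an $(m,19d/m)$-trap for questions with at most $2^b$ answers.
\end{lemma}

\begin{proof}
Let $M=n^d$ and $\rho=n^{-3/4}$.

\emph{The functions.} This step follows \citet{BH11}. For sets $L_1,\dots,L_M\subseteq U$ and $I\subseteq[M]$, write $L_I=\bigcup_{w\in I}L_w$ and $\ov(I)=\sum_{w\in I}|L_w|-|L_I|$. Call the family \emph{sparse} if $\ov(I)\le8d|I|$ whenever $|I|\le2m$. For a sparse family, define
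\begin{align*}
\psi(S,I)&=16d|I|-\ov(I)+|S\setminus L_I|=\sum_{w\in I}(16d-|L_w|)+|S\cup L_I|,\\
g(S)&=\min\Big\{m,\ \min_{|I|\le m}\psi(S,I)\Big\}.
\end{align*}
For $|I|\le2m$ we have $\psi(S,I)\ge8d|I|+|S\setminus L_I|$. Hence $g(S)\le\psi(S,I)$ holds for all $|I|\le2m$. The function $g$ is monotone, and it satisfies $0\le g(S)\le|S|$ and $g(L_w)\le16d$.

We check that $g(S)+g(S')\ge g(S\cup S')+g(S\cap S')$. If $g(S)=m$ or $g(S')=m$, this follows from monotonicity. Otherwise let $I,I'$ attain the two minima. The function $\psi$ is a modular function plus a coverage function of the pair $(S,I)$. Therefore
\[
g(S)+g(S')\ge\psi(S\cup S',I\cup I')+\psi(S\cap S',I\cap I')\ge g(S\cup S')+g(S\cap S').
\]
Given a further set $V\subseteq U$, define $f(S)=g(S\cap V)/m$ if the family is sparse, and $f=0$ otherwise. Then $f\in\mathcal F$.

Independent $\rho$-random sets $L_w$ are sparse with probability at least $1-4/n$. To see this, fix $I$ with $|I|\le2k$. Then $\ov(I)=\sum_a(N_a-1)_+$, where the $N_a\sim\mathrm{Bin}(|I|,\rho)$ are independent. With $\lambda=n^{1/4}$,
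\[
\E\lambda^{\ov(I)}\le\Big(1+\sum_{j\ge2}(2k\rho)^j\lambda^{j-1}\Big)^n\le\exp(8k^2n^{-1/4})\le2 .
\]
So $\Pr[\ov(I)>8d|I|]\le2n^{-2d|I|}$, and a union bound over nonempty $I$ gives the claim.

\emph{The trap.} For each item, draw three independent bits $(\zeta_1,\zeta_2,\zeta_3)$ with means $(1/k,\rho,\rho/k)$. The item is a \emph{decoy} if $\zeta_1=\zeta_2=1$. It is \emph{good} if its bits are $(1,0,1)$, and \emph{ordinary} in all other cases. Keep only these types, and draw $w^*\in[M]$ uniformly. Let $O$ consist of the first $m$ good items, or all of them if there are fewer.

A customer from $\D$ redraws each item's bits conditionally on its type. She sets $V=\{a:\zeta_1=1\}$ and $L_{w^*}=\{a:\zeta_2=1\}$, and she takes the other sets $L_w$ to be independent and $\rho$-random. When we average over the types, the sets $V,L_1,\dots,L_M$ of one customer are mutually independent and independent of $w^*$, and every $L_w$ is $\rho$-random.

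The number of good items is binomial with mean at least $k^2/2$. So it is at least $k$ with probability at least $0.9$. Always $O\subseteq V$ and $O\cap L_{w^*}=\emptyset$. The probability that some other $L_w$ contains $8d$ items of $O$ is at most $M(k\rho)^{8d}\le1/n$. Suppose that $|O|=m$, that no $L_w$ contains $8d$ items of $O$, and that the family is sparse. Then $\psi(O,I)\ge m$ for all $|I|\le m$, so $f(O)=1$. Thus $\E f(O)\ge1/2$.

\emph{The answers.} Let $Z$ be one customer's answer to a fixed question. By the independence just noted,
\[
\sum_{w=1}^MI(Z;L_w\mid V)\le I(Z;L_1,\dots,L_M\mid V)\le b\ln2 .
\]
Let $Q_w(\cdot\mid V,L_w)$ and $Q_0(\cdot\mid V)$ be the laws of $Z$ obtained by averaging over the sets that are not shown, taken independent and $\rho$-random. By the inequalities of Pinsker and Jensen, the expected total variation distance between $Q_{w^*}(\cdot\mid V,L_{w^*})$ and $Q_0(\cdot\mid V)$ is at most $\sqrt{b/M}$.

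Given the types and $w^*$, the true law of $Z$ is the conditional expectation of $Q_{w^*}(\cdot\mid V,L_{w^*})$. Define the reference law as the conditional expectation of $Q_0(\cdot\mid V)$. It depends only on the set $H$ of items that are not ordinary. By convexity, replacing all answers by independent reference answers changes $\E f(S)$ by at most $T\sqrt{b/M}\le1/k$.

After this replacement, $S$ is independent of the types given $H$. An item of $H$ is good with probability at most $1/k$. An ordinary item lies in the fresh customer's set $V$ with probability at most $1/k$. All decoys lie in $L_{w^*}$. By subadditivity of $g$, in the original experiment
\[
\E f(S)\le\frac{16d+1+1}m+\frac1k\le\frac{19d}m.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:bits}}
If the subtracted term is at least $1$, the stream $f_t(S)=\mathbf 1[S\ne\emptyset]$ proves the claim. So we may assume that it is less than $1$, which implies $k\ge16$. Apply Lemmas~\ref{lem:phases} and~\ref{lem:bittrap} with $m=\lceil\sqrt{dk/r}\rceil\le k$. Then $19d/m+4rm/k\le27\sqrt{dr/k}$. For the claim about $r=1$, take $m=k$. \qed

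\end{document}
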